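# Thompson Sampling for Stochastic Control with Finitely Many Parameters: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kim showed that Thompson sampling has worst-case average regret $O(T^{-1})$ in finite average reward control problems where every state-control pair distinguishes the finitely many candidate parameters. We give a short, self-contained proof under the same hypotheses, with a constant no larger than the original one. A fractional moment of the posterior odds bounds the probability of a wrong sample, and a telescoping sum charges a fixed amount for each wrong sample.

**Index Terms**—Thompson sampling, average regret, posterior odds, Hellinger affinity.

## I. INTRODUCTION

This note concerns Theorem 5 of Kim [1], a regret bound for Thompson sampling [2] in a controlled Markov chain with an unknown parameter. The theorem says that the expected total loss, relative to a controller who knows the parameter, stays bounded as the horizon grows. Our purpose is to simplify its proof.

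The argument in [1] has two stages. The first controls the posterior through a Doob decomposition of the log-likelihood ratios, a good event, a union bound and Azuma's inequality. The second splits the regret in two, derives and unrolls a perturbed recursion for the law of the state, and estimates a double series of matrices. Later work builds on this argument. Gimelfarb and Kim [3] allow uninformative controls by extending the first stage and quoting the second. Adelman, Keceli and Olivares-Nadal [4] adapt the first stage to discounted problems on Borel spaces and combine it with a Bellman-error representation of regret. Continuous parameters are treated in [5]. We know of no earlier simplification of the theorem's proof.

Here each stage is replaced by one calculation. For the first, we bound the posterior mass of a wrong parameter by a power of its odds against the true one. This bound holds on every path and its expectation contracts at every step, so no decomposition, tail estimate or exceptional event is needed. For the second, we telescope the benchmark's finite-horizon reward along the learner's trajectory. The law of the learner's state is never estimated.

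Both devices are known, and the contribution is their use to shorten this proof. Fractional moments of likelihood ratios are the basis of Chernoff's testing bounds [6]; see [7] for testing with controlled observations. Walker [8] uses square roots of likelihood ratios to prove posterior consistency. Liu and Li [9] analyze Thompson sampling for bandits through the martingale property of the reciprocal posterior, which corresponds to the first power of the odds. The telescoping identity is the finite-horizon performance difference lemma (see Kakade and Langford [10]). Charging a bounded amount for each departure from a reference policy appears in imitation learning [11]. Related dynamic programming decompositions are applied to posterior sampling in [4] and [12].

## II. PROBLEM SETTING

We work in the model of [1]. The state space $\mathcal X$, control space $\mathcal U$ and parameter space $\mathcal P$ are finite. We take $|\mathcal P|\ge2$, since otherwise the regret is zero. The initial state $X_0=x_0$ is fixed.

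If the parameter is $\theta$ and control $U_t=u$ is used in state $X_t=x$, then, given the past, the reward and next state $(R_t,X_{t+1})$ have density
$$
p_\theta(r,y\mid x,u)=f_\theta(r\mid x,u)\,q_\theta(y\mid x,u).
$$
Here $q_\theta$ is a transition kernel and $f_\theta$ is a positive continuous density on a compact set $\mathcal R\subset\mathbb R$. Write $r_\theta(x,u)$ for the mean reward, and put $B=\max_{\theta,x,u}|r_\theta(x,u)|$.

### The Benchmark

For each $\theta$ we are given a stationary policy $\mu_\theta:\mathcal X\to\mathcal U$ that is optimal for the long-run average reward. Its transition matrix is $Q_\theta(x,y)=q_\theta(y\mid x,\mu_\theta(x))$. The ergodicity hypothesis of [1] is that $Q_\theta^t$ converges to a stochastic matrix $Q_\theta^\infty$ with identical rows. Let $\|\cdot\|$ denote the largest absolute entry of a matrix.

**Proposition 1.** *For some $\alpha_\theta>0$ and $\beta_\theta\in(0,1)$,*
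$$
\|Q_\theta^t-Q_\theta^\infty\|\le\alpha_\theta\beta_\theta^t\qquad(t\ge0).\tag{1}
$$

*Proof.* Convergence gives $Q_\theta Q_\theta^\infty=Q_\theta^\infty Q_\theta=(Q_\theta^\infty)^2=Q_\theta^\infty$. Hence $(Q_\theta-Q_\theta^\infty)^t=Q_\theta^t-Q_\theta^\infty$ for $t\ge1$. A matrix whose powers tend to zero has spectral radius below one, so its powers decay geometrically. ∎

### Average Regret

A policy chooses $U_t$, possibly at random, from the history $H_t=(X_0,U_0,R_0,\dots,U_{t-1},R_{t-1},X_t)$. The average regret of a policy $\mu$ is
$$
AR(T,\mu,\theta)=\frac1T\left|\,\mathbb E_\theta^{\mu_\theta}\sum_{t=0}^{T-1}r_\theta(X_t,U_t)-\mathbb E_\theta^{\mu}\sum_{t=0}^{T-1}r_\theta(X_t,U_t)\right|,
$$
and its worst case is $AR(T,\mu)=\max_\theta AR(T,\mu,\theta)$. In the terminology of [1], $\mu$ is *asymptotically optimal* when $AR(T,\mu)=O(T^{-1})$.

## III. THOMPSON SAMPLING AND MAIN RESULT

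The prior $\pi_0$ gives positive mass to every parameter. This is implicit in [1], whose constants involve $1/\pi_0(\theta)$.

**Assumption 2.** For all $x$, $u$ and $\gamma\ne\theta$, the relative entropy of $p_\theta(\cdot\mid x,u)$ with respect to $p_\gamma(\cdot\mid x,u)$ is positive, and possibly infinite.

**Remark 3.** This is Assumption 2 of [1]. It says exactly that the two distributions are different.

**Thompson sampling**, denoted by $\tau$, repeats the following steps.

*Step 1.* Draw $\theta_t$ from $\pi_t$.

*Step 2.* Use the control $U_t=\mu_{\theta_t}(X_t)$ and observe $(R_t,X_{t+1})$.

*Step 3.* Set $\pi_{t+1}(\gamma)\propto\pi_t(\gamma)\,p_\gamma(R_t,X_{t+1}\mid X_t,U_t)$.

With the true parameter $\theta$ fixed, $\mathbb P$ and $\mathbb E$ refer to the process under $\tau$. Define
$$
\ell_t^\gamma=\frac{p_\gamma(R_t,X_{t+1}\mid X_t,U_t)}{p_\theta(R_t,X_{t+1}\mid X_t,U_t)},
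\qquad
a_\theta=2\max\left\{\frac{1-\pi_0(\theta)}{\pi_0(\theta)},\;2(|\mathcal P|-1)\right\}.
$$
The denominator of $\ell_t^\gamma$ is almost surely positive, and therefore so is $\pi_t(\theta)$. The constant $a_\theta$ is the one chosen in [1, Sec. IV].

**Lemma 4.** *Let Assumption 2 hold.*

*(i) There is $b_\theta>0$ such that*
$$
\mathbb P(\theta_t\ne\theta)=\mathbb E[1-\pi_t(\theta)]\le\tfrac12a_\theta e^{-b_\theta t}\qquad(t\ge0).\tag{2}
$$

*(ii) Suppose that $\epsilon,d>0$ satisfy, almost surely for all $t$ and $\gamma\ne\theta$,*
$$
\mathbb E[\log\ell_t^\gamma\mid H_t]\le-\epsilon,\qquad
\bigl|\log\ell_t^\gamma-\mathbb E[\log\ell_t^\gamma\mid H_t]\bigr|\le d.\tag{3}
$$
*Then one may take $b_\theta=\min\{\epsilon/2,\ \epsilon^2/(2d^2)\}$.*

**Theorem 5 (Main Result).** *Under Assumption 2, Thompson sampling is asymptotically optimal. More precisely, for all constants $\alpha_\theta,\beta_\theta$ satisfying (1), all $b_\theta>0$ satisfying (2), and all $T\ge1$,*
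$$
AR(T,\tau)\le\max_{\theta\in\mathcal P}\left\{\frac{|\mathcal X|\,\alpha_\theta a_\theta}{(1-e^{-b_\theta})(1-\beta_\theta)}+\frac{a_\theta}{1-e^{-b_\theta}}\right\}\frac BT.\tag{4}
$$

**Remark 6 (Comparison of constants).** The bound in [1, Theorem 5] is (4) with its second summand doubled. (Our copy of that display has an undefined $\sigma_\theta$ in the first summand and $2\alpha_\theta/(1-b_\theta)$ as the second. We read these as $a_\theta$ and $2a_\theta/(1-e^{-b_\theta})$, in keeping with the geometric series summed in its proof.)

The exponent in [1] is built from the same $\epsilon$ and $d$ as in (3), and is at most $\min\{\epsilon/2,\epsilon^2/(8d^2)\}$. By Lemma 4(ii) it satisfies (2). Theorem 5 therefore contains the original theorem with its explicit constants.

Part (ii) is needed only for this comparison. Part (i) also covers models in which a transition is possible under $\theta$ and impossible under $\gamma$, where a finite $d$ need not exist.

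## IV. PROOF OF LEMMA 4

It suffices to find $s\in(0,1]$ and $b_\theta>0$ with
$$
\mathbb E[(\ell_t^\gamma)^s\mid H_t]\le e^{-b_\theta}\qquad(t\ge0,\ \gamma\ne\theta).\tag{5}
$$
Indeed, put $c_\gamma=\pi_0(\gamma)/\pi_0(\theta)$. Since $\pi_t(\gamma)$ and $\pi_t(\theta)$ are at most one, Step 3 gives
$$
\pi_t(\gamma)\le\left(\frac{\pi_t(\gamma)}{\pi_t(\theta)}\right)^{s}=c_\gamma^s\prod_{k<t}(\ell_k^\gamma)^s.\tag{6}
$$
By (5) and successive conditioning, the right side has expectation at most $c_\gamma^se^{-b_\theta t}$. Summing over $\gamma\neq\theta$ proves (2), because concavity of $z\mapsto z^s$ gives
$$
\sum_{\gamma\ne\theta}c_\gamma^s\le(|\mathcal P|-1)^{1-s}\left(\frac{1-\pi_0(\theta)}{\pi_0(\theta)}\right)^{s}\le\frac{a_\theta}2.
$$

For (i), take $s=1/2$. With both densities conditioned on $(X_t,U_t)$,
$$
\mathbb E\bigl[(\ell_t^\gamma)^{1/2}\mid H_t,U_t\bigr]
=\sum_y\int\sqrt{p_\theta p_\gamma}\,dr
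=1-\frac12\sum_y\int\bigl(\sqrt{p_\theta}-\sqrt{p_\gamma}\bigr)^2dr.\tag{7}
$$
This number, the Hellinger affinity, is less than one by Assumption 2. There are finitely many triples $(x,u,\gamma)$, so (5) holds for some $b_\theta>0$.

For (ii), take $s=\min\{1,\epsilon/d^2\}$. A mean-zero variable $\xi\in[-d,d]$ satisfies $\mathbb Ee^{s\xi}\le\cosh(sd)\le e^{s^2d^2/2}$, because the exponential lies below its chord on $[-d,d]$ (Hoeffding's lemma [13]). Applying this conditionally on $H_t$ and using (3), we get
$$
\mathbb E[(\ell_t^\gamma)^s\mid H_t]\le e^{-s\epsilon+s^2d^2/2}\le e^{-s\epsilon/2}.
$$
This is (5) with the stated $b_\theta$. ∎

## V. PROOF OF MAIN RESULT: THEOREM 5

Fix $\theta$, and write $\bar r(x)=r_\theta(x,\mu_\theta(x))$ and $M=|\mathcal X|\alpha_\theta/(1-\beta_\theta)$. For $n\ge0$ let
$$
V_n=\sum_{k<n}Q_\theta^k\,\bar r,\qquad
F_n(x,u)=r_\theta(x,u)+\sum_yq_\theta(y\mid x,u)V_n(y).
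$$
Thus $V_n(x)$ is the benchmark's expected reward over $n$ periods from $x$. We have $V_0=0$ and $V_{n+1}(x)=F_n(x,\mu_\theta(x))$.

All entries of $Q_\theta^\infty\bar r$ equal one number $g$. By (1), $|V_n(y)-ng|\le\sum_{k<n}|\mathcal X|\alpha_\theta\beta_\theta^kB\le MB$, and hence
$$
|F_n(x,u)-ng|\le(M+1)B\qquad\text{for all }n,x,u.\tag{8}
$$

Now telescope, and then condition the $t$-th term on $(H_t,U_t)$:
$$
\begin{aligned}
V_T(x_0)-\mathbb E\sum_{t<T}r_\theta(X_t,U_t)
&=\sum_{t<T}\mathbb E\bigl[V_{T-t}(X_t)-r_\theta(X_t,U_t)-V_{T-t-1}(X_{t+1})\bigr]\\
&=\sum_{t<T}\mathbb E\bigl[F_{T-t-1}(X_t,\mu_\theta(X_t))-F_{T-t-1}(X_t,U_t)\bigr].
\end{aligned}
$$
The last bracket vanishes when $\theta_t=\theta$. By (8), its absolute value never exceeds $2(M+1)B$. Together with (2), this yields
$$
T\cdot AR(T,\tau,\theta)\le2(M+1)B\sum_{t<T}\mathbb P(\theta_t\ne\theta)\le\frac{(M+1)B\,a_\theta}{1-e^{-b_\theta}}.\tag{9}
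$$
Dividing by $T$ and maximizing over $\theta$ gives (4). ∎

## VI. A NUMERICAL EXAMPLE

The proof is complete, and this section only clarifies the meaning of the constants. One might try to read the bound in [1] as valid for *every* pair $(a,b)$ with $\mathbb E[1-\pi_t(\theta)]\le ae^{-bt}$, rather than for the pair constructed there.

When all mean rewards have the same sign, Section V proves this version too. Shifting $r_\theta$ by $\pm B/2$ in that calculation leaves the regret unchanged and replaces $B$ by $B/2$ in the first inequality of (9). For rewards of both signs this version is false, as we now show.

Let $\mathcal X=\mathcal U=\mathcal P=\{-1,1\}$, with $x_0=1$ and a uniform prior. Under $\theta$, let the next state have mean $0.9x$ if $u=\theta$, and mean $-0.9$ otherwise. On $\mathcal R=[-3,3]$ take
$$
f_\theta(\cdot\mid x,u)=0.01/6+0.99\,\phi_{\theta,x},
$$
where $\phi_{1,x}$ and $\phi_{-1,x}$ are continuous densities with disjoint supports and common mean $x/0.99$. For instance, use a narrow bump at that point for one, and two narrow bumps placed symmetrically around it for the other. Then $r_\theta(x,u)=x$, $B=1$, and Assumption 2 holds.

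Every policy satisfies $\mathbb EX_{t+1}\le0.9\,\mathbb EX_t$, with equality for $\mu_\theta\equiv\theta$. That policy is therefore optimal. It satisfies (1) with $\alpha_\theta=1/2$ and $\beta_\theta=0.9$, so $M=10$.

Disjointness of the supports gives $f_1f_{-1}\le(0.01/6)(f_1+f_{-1})$. By Cauchy–Schwarz, the affinity (7) is at most $\sqrt{0.02}<1/4$. Since $\pi_t(-\theta)\le\frac12\sqrt{\pi_t(-\theta)/\pi_t(\theta)}$, the identity in (6) shows that
$$
\mathbb E[1-\pi_t(\theta)]\le\tfrac12\,4^{-t}.
$$
Inserting $a=1/2$ and $e^{-b}=1/4$ into the bound of [1] would give $T\cdot AR(T,\tau)\le(M+2)a/(1-e^{-b})=8$.

However, Thompson sampling has $\mathbb EX_1=0$, and thus $\mathbb EX_t\le0$ for all $t\ge1$. Its total regret is at least $\sum_{t=1}^{T-1}0.9^t$, which tends to $9$. So the particular choice of $a_\theta$ matters. In our proof it supplies the factor $1/2$ in (2), which cancels the factor $2$ in (9).

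## VII. CONCLUDING REMARKS

The $O(T^{-1})$ bound rests on two facts: wrong samples have summable probabilities, by (5), and each has bounded cost, by (8). Finiteness of $\mathcal X$ and $\mathcal U$ was used only to make these two estimates uniform. The first inequality in (9) does not use Assumption 2. To weaken that assumption, as in [3], it is therefore enough to show that the expected number of wrong samples is finite.
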